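# Recurrent Value Functions and the Sample Complexity of Finite-Horizon Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully observed Markov process the value depends only on the current state, so a critic seems to have no use for the past. We show that using the past can greatly reduce the data it needs. We study on-policy evaluation from independent episodes, in finite-horizon tabular processes with total reward in $[0,1]$. Our critic is a Recurrent Value Function with no tuning parameters. It reports the batch TD value at states seen in training and carries its estimate forward at all other states. For every such process and every sample size, we bound its error, up to logarithmic factors, by a count that charges each episode only for its *longest run* of newly discovered states. Up to logarithmic factors, no history-dependent critic beats this bound on four-fold covers of the same dynamics, and memoryless critics must pay there for *every* new state. With horizon $H$, $S$ states per step and transitions of rank at most $k$, where $8\le k\le S$, a fixed small error takes $\widetilde\Theta(k+S/H)$ episodes with recurrence and $\Theta(S)$ without. We prove a similar saving for stationary discounted low-rank chains with whitened, realizable linear features.

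## 1 Introduction

Value estimation consumes much of the data in model-free Reinforcement Learning. Thodoroff et al. [1] proposed to make it more reliable with Recurrent Value Functions (RVFs), which mix the estimate at the current state with the estimate from the previous step. An emphasis function sets the proportion. They reported gains in experiments, but their analysis concerns convergence with a fixed emphasis. It leaves open whether recurrence saves samples, and how many.

There is a natural reason to expect no saving when the state is observed. By the Markov property, the past says nothing about the return once the state is known. Statistical theory for this setting accordingly studies critics that are functions of the state.

However, this argument assumes that the critic knows what the current state is worth. With finite data it may never have seen that state, although it recognized another one a few steps earlier. The earlier value is still informative, because value plus accumulated reward is a bounded martingale and has only a constant amount of variance to spend over an episode. The difficulty is that most recognized states may have been seen just once, where the usual guarantees for temporal difference (TD) learning say nothing. We show that batch TD can be accurate even there: it averages each source of noise over at least as many episodes as have crossed the path leading to it.

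Our main results concern finite-horizon tabular processes with total reward in $[0,1]$. We bound the error of a simple RVF on every such process, with no minimum sample size (Theorem 1). For every choice of dynamics, we prove a lower bound on its four-fold covers that matches up to logarithmic factors and applies to all history-dependent critics (Theorem 2). We then determine the minimax rates for low-rank processes up to logarithmic factors (Theorem 3). There, recurrence can divide the sample complexity by nearly the horizon. Finally, we give a separation for discounted low-rank chains with whitened, realizable features (Theorem 4).

## 2 Technical Background

The policy is fixed and omitted from the notation. States lie in disjoint countable layers $\mathcal S_0,\dots,\mathcal S_H$, where $\mathcal S_0$ is a single root. An episode is a sequence $s_0,r_0,\dots,s_H,r_H$ with $s_h\in\mathcal S_h$ and $r_0=0$, followed by a terminal state of value zero. Given the past, the law of $(r_h,s_{h+1})$ depends only on $s_h$. We call the law $P$ of the state sequence the *dynamics*. We write $\mu(A)$ for the probability that an episode visits a set $A$, and discard states with $\mu(s)=0$.

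The value, the TD error and its variance are

$$V(s)=\mathbb E\Big[\sum_{t\ge h}r_t\,\Big|\,s_h=s\Big],\qquad \xi_h=r_h+V(s_{h+1})-V(s_h),\qquad \sigma^2(s)=\mathbb E[\xi_h^2\mid s_h=s].$$

A critic receives $N\ge1$ training episodes and outputs estimates $\hat v_t$ along a test episode. A *history-dependent* critic may use the whole test prefix $s_0,r_0,\dots,s_t$. A *memoryless* critic may use only $s_t$. Both may process the training data arbitrarily. The risk is the on-policy mean squared value error

$$\mathcal R=\frac1H\sum_{t=1}^H\mathbb E\big(\hat v_t-V(s_t)\big)^2 .$$

Throughout, $T=(N+1)H$ and $\ell=1+\log T$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 Recurrent Value Functions with Visitation Emphasis

We use the reward-adjusted recursion suggested in the discussion of [1] (see also [2]):

$$V^\beta_t=\beta(s_t)\,\widehat V(s_t)+\big(1-\beta(s_t)\big)\big(V^\beta_{t-1}-r_{t-1}\big).\tag{1}$$

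Here $\widehat V$ is the batch TD(0) solution [3], and the emphasis $\beta$ records whether a state occurred in training.

> **Algorithm 1: Recurrent batch TD**
>
> 1. Set $\beta(s)=1$ for states in the training data, and $\beta(s)=0$ otherwise.
> 2. For $h=H,\dots,0$ and each visited $s\in\mathcal S_h$, let $\widehat V(s)$ be the average of $r+\widehat V(s')$ over the training transitions $(s,r,s')$. The terminal value is zero.
> 3. On the test episode, set $V_0^\beta=\widehat V(s_0)$ and apply (1).

Training takes $O(NH)$ table operations. The algorithm needs no knowledge of the dynamics or of the number of states.

### Finite-sample error

We make two assumptions. The first describes the data and the second fixes the scale.

**Assumption 1.** *The training and test episodes are independent and identically distributed.*

**Assumption 2.** *Rewards are nonnegative and sum to at most one in every episode.*

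Our bounds depend on how quickly episodes discover states. Draw $m$ episodes and then one more. Call a time $t\in\{1,\dots,H\}$ of the last episode *new* if none of the first $m$ visited its state. Let $\mathrm{new}(m)$ be the expected number of new times. Let $\mathrm{run}(m)$ be the expected length of the longest run of consecutive new times. Define

$$\Phi=\frac1T\sum_{m=0}^N\mathrm{new}(m),\qquad \Psi=\frac1T\sum_{m=0}^N\mathrm{run}(m).$$

Thus $T\Phi$ is the expected number of distinct non-root states in $N+1$ episodes, and $T\Psi$ is the same count when each episode contributes only one run. Both depend on the dynamics alone, and $\frac1{N+1}\le\Psi\le\Phi\le H\Psi$.

**Theorem 1.** *Under Assumptions 1 and 2, for every process of Section 2 and all $N,H\ge1$, Algorithm 1 satisfies*

$$\mathcal R\le C\ell^3\,\Psi .$$

*The memoryless Monte Carlo critic, with default value $1/2$ at unvisited states, satisfies $\mathcal R\le\Phi/2$.*

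The main ingredient is a variance bound for TD that applies even at a state visited once.

**Proposition 1.** *Under the same assumptions, condition on $s\in\mathcal S_u$ being visited in training. Let $J$ be a uniformly chosen training episode that visits $s$. Let $K_{u,h}$ count the training episodes, including $J$, that share a state with $J$ at some time in $[u,h]$. Then $\widehat V(s)$ is unbiased and*

$$\mathbb E\big(\widehat V(s)-V(s)\big)^2\le\mathbb E\sum_{h=u}^H\frac{\sigma^2(s^J_h)}{K_{u,h}} .$$

The Monte Carlo variance is the same expression with $K_{u,u}$ in every denominator. TD benefits from each crossing for the rest of the episode, even if the two paths separate immediately.

We outline the proof of Theorem 1 here; the full argument is in Appendices A.1 and A.2. A TD error in the past affects the critic until the next visited state, and hence for one run. A TD error in the future is divided by the number of crossings before it. The reciprocal of that number is comparable to the probability that a random subsample of the data has no crossing, which again describes a run. Since the total variance is bounded, only the longest run matters.

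No lower bound can hold for a single process, since a critic could have its values built in. We therefore consider a family built from the given dynamics $P$.

**Definition (four-fold cover).** Fix a set $B$ of non-root states, a number $p\in(0,1]$ and signs $z(s)\in\{\pm1\}$. Each non-root state $s$ receives a tag in $\{\mathrm{off},\mathrm{wait},+1,-1\}$, and the untagged states follow $P$.

- With probability $1-p$, an episode is tagged off throughout.
- Otherwise it is *active*, and is tagged wait until it first enters $B$. It then draws a fair sign $b$ and carries the tag $b\,z(s_h)$ from that time on.
- The only reward is $r_H$. It equals $(1+b)/2$ if a sign was drawn, and $1/2$ otherwise.

The tagged process is fully observed and Markov, because a sign tag $y$ at $s$ becomes $y\,z(s)z(s')$ at $s'$.

**Theorem 2.** *Let $P$ be any dynamics as in Section 2, and let $N\ge1$. There are $B$ and $p$ such that every history-dependent critic, even one that knows $P,B,p$, has*

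$$\mathcal R\ge c\,\Psi/\ell^4$$

*on the cover for some $z$. There are also $B$ and $p$ such that every memoryless critic has $\mathcal R\ge c\,\Phi/\ell$ for some $z$. Here $\Psi$ and $\Phi$ are computed from $P$.*

The proof is in Appendix A.3. Together the theorems give local minimax optimality. For *any* class of dynamics, the worst-case risk of Algorithm 1 on the class is at most $C\ell^7$ times the minimax risk on its covers. The comparison includes recurrent networks and model-based methods of unlimited size. A cover can be harder than the dynamics it covers, and Section 5.1 gives upper and lower bounds on one and the same class.

**Table 1:** Error rates, up to logarithmic factors and capped at one.

| Critic | Any dynamics (lower bound on covers) | $S$ states per layer, rank $\le k$, $8\le k\le S$ |
|---|---|---|
| Memoryless | $\Phi$ | $S/N$ |
| History-dependent | $\Psi$ | $k/N+\min\{S/N,\sqrt{S/(NH)}\}$ |

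## 4 Related work

Recursion (1) comes from RVFs [1] and Natural Value Approximators [2]. Later theory for recurrent critics and memories addresses partial observability [4, 5], where memory is needed to represent the value. Here a memoryless critic represents the value exactly, so the benefit is purely statistical.

The closest analyses of TD are [6, 7]. Grünewälder and Obermayer [6] show that batch TD is the minimum variance unbiased estimator in acyclic processes, so the unbiasedness in Proposition 1 is known. Cheikhi and Russo [7] explain its advantage over Monte Carlo through the pooling and crossing of trajectories, as $N\to\infty$. We take that viewpoint from them. Finite-sample instance-dependent guarantees such as [8, 9] require samples at every state. To our knowledge, Theorems 1 and 2 are the first locally near-minimax bounds for this problem that hold at all sample sizes and allow history-dependent critics.

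Estimating a low-rank chain or recovering its clusters requires a number of transitions at least of the order of the number of states [10, 11]. Theorem 3 goes below that threshold for values. Collisions between random walks are also the basis of sublinear algorithms for clusterable undirected graphs [12, 13], which can launch walks from chosen vertices. We use passive trajectories and need no cluster structure.

Several tools are classical. The quantity $\mathrm{new}(m)/H$ is a missing mass [14]. Exchanging the tails of crossing paths goes back at least to Karlin and McGregor [15]. The exponential martingale in Lemma 2 is due to Bercu and Touati [16].

## 5 Examples

### 5.1 Low-rank processes

Let $\mathcal M(S,k)$ contain the processes of Section 2 that satisfy Assumption 2, have at most $S$ states per layer, and have transition matrices of rank at most $k$. This includes processes with $k$ latent states, each emitting its own large set of observations. The critic is given no features and no decoder.

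**Theorem 3.** *Suppose Assumption 1 holds and $8\le k\le S$. Put*

$$\psi=\min\Big\{1,\ \frac kN+\min\Big(\frac SN,\sqrt{\frac S{NH}}\Big)\Big\}.$$

1. *The minimax risk of memoryless critics on $\mathcal M(S,k)$ is $\Theta(\min\{1,S/N\})$.*
2. *The minimax risk of history-dependent critics is at least $c\psi$. Algorithm 1 has risk at most $C\ell^3\psi$ throughout the class.*
3. *On members of the class with $\mu(s)\ge1/S_*$ for all $s$, Algorithm 1 has risk at most $C\ell^5(k+S_*/H)/N$.*

The proof is in Appendix A.4. Reaching a small error $\varepsilon$ therefore takes $\Theta(S/\varepsilon)$ episodes without memory. With memory it takes

$$\widetilde\Theta\Big(\frac k\varepsilon+\min\Big\{\frac S\varepsilon,\frac S{H\varepsilon^2}\Big\}\Big)$$

episodes, where the tilde hides logarithms of $S$, $H$ and $1/\varepsilon$. For fixed $\varepsilon$ and $k\le S/H$, the critic is accurate after $\widetilde O(S)$ transitions, although the process may have $SH$ states.

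Both parts of Algorithm 1 matter. Suppose states are independent and uniform, and the final reward is a fair coin. For $S/H\le N\le S$, the last recognized state has exactly one training visit with probability bounded below, throughout the second half of the episode. Carrying its Monte Carlo value forward therefore gives constant risk. Carrying its TD value forward gives $\widetilde O((1+S/H)/N)$.

### 5.2 Discounted chains with linear features

The saving does not require layers or exact matches between states. Consider a finite stationary chain with transition matrix $Q$ and reward function $r$ taking values in $[0,1]$. In this subsection, $H=1/(1-\gamma)$ and $V=(1-\gamma)\sum_{j\ge0}\gamma^jQ^jr$.

Draw $N$ independent stationary trajectories, stopping each with probability $1-\gamma$ after every state. Their expected total length is $NH$. Let $F_i$ be the sum of the features $\phi(s)\in\mathbb R^d$ along trajectory $i$, and let $R_i$ be its last reward. Set

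$$\hat w=\frac1{NH}\sum_{i=1}^NR_iF_i,\qquad V_t^\beta=\beta\,\hat w^\top\phi(s_t)+(1-\beta)V^\beta_{t-1}.$$

**Theorem 4.** *Suppose $\operatorname{rank}Q\le k$, $\mathbb E\phi\phi^\top=I_d$ and $V=w^\top\phi$ for some $w$. Take $\beta=\min\{1,\sqrt{N/d}\}$. On an independent stationary trajectory, the steady-state error satisfies*

$$\mathbb E\big(V_t^\beta-V(s_t)\big)^2\le\frac2H\sqrt{\frac dN}+\frac{2k}N .$$

*For even $d$ and $k\ge2$, every memoryless critic has error at least $\frac14(1-2NH/d)$ on some instance satisfying these assumptions.*

The proof is in Appendix A.5. For a fixed small error, constant emphasis needs $O(d/H+kH)$ sampled states in expectation, while a memoryless critic needs $\Omega(d)$.

## 6 Discussions and Future Work

**Emphasis as confidence:** In [1], emphasis marks states where the value changes. Our emphasis marks states where an estimate is available. In the local minimax sense above, that choice is already optimal up to logarithmic factors.

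**Control:** A history-dependent baseline trained on independent data leaves the policy gradient unbiased. If the score vectors have norm at most one, using our critic in place of $V$ changes the gradient estimate by a martingale with second moment at most $H\mathcal R$. We make no claim about the sample complexity of finding a good policy.

**Cycles and aliasing:** Theorems 1–3 use layers and an observed Markov state. Theorem 4 allows cycles, but needs whitened features and is not a local minimax result. An analogue of Theorem 1 for chains with cycles remains open, as do the correct logarithmic factors.

**Conclusion:** The past can help a learned critic even when it is irrelevant to the true value. In finite-horizon tabular evaluation, and in the local minimax sense up to logarithmic factors, a memoryless critic pays for all newly discovered states. A recurrent critic pays for one run of them per episode.

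## A Appendix

### A.1 The data graph and Proposition 1

Independent episodes can be generated as follows. Give each state an independent stack of i.i.d. outcomes $(r,s')$, and process the layers in order. If $n$ episodes arrive at $s$, take the first $n$ entries of its stack and call them the *edges* leaving $s$. Assign these edges to the arrivals by a uniformly random bijection. Distinct stack entries count as distinct edges.

The resulting graph $\mathcal G$ depends only on the stacks. Given $\mathcal G$, the bijections are independent and uniform. We call a choice of all the bijections a *wiring*.

Fix a visited state $s\in\mathcal S_u$, and let $J$ be a uniformly chosen episode through it. Given $\mathcal G$, episode $J$ continues from $s$ as a walk that chooses each outgoing edge uniformly. Its expected return is $\widehat V(s)$, by backward induction.

Let $w_s(e)$ be the probability that this walk uses edge $e$, and let $\mathcal E_h$ be the edges leaving layer $h$. Write $\xi(e)$ for the TD error of $e$ and $\sigma^2(e)$ for the variance at its starting state. Telescoping gives

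$$\widehat V(s)-V(s)=\sum_{h\ge u}\sum_{e\in\mathcal E_h}w_s(e)\,\xi(e).\tag{2}$$

The edges of layers before $h$ determine which stack positions belong to $\mathcal E_h$, and their weights $w_s(e)$. Given those earlier edges, the errors $\xi(e)$ for $e\in\mathcal E_h$ are independent, with mean zero and variance $\sigma^2(e)$. Hence the layer sums in (2) are martingale differences with conditional variances $\sum_{e\in\mathcal E_h}w_s(e)^2\sigma^2(e)$.

**Lemma 1.** *For $h\ge u$,*

$$\sum_{e\in\mathcal E_h}w_s(e)^2\sigma^2(e)\le\mathbb E\big[\sigma^2(s_h^J)/K_{u,h}\,\big|\,\mathcal G\big].$$

*Proof.* Fix $\mathcal G$ and write $K=K_{u,h}$. The pair (wiring, $J$) is uniform on a finite set $\Omega$. Let $\Omega_e$ be the subset on which $J$ uses $e$.

Take an element of $\Omega_e$ and one of the $K$ episodes $j$ that meet $J$ during $[u,h]$. Exchange the continuations of $J$ and $j$ from their first meeting in that interval. If $j=J$, do nothing. The result is an element of $\Omega$.

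This map is injective. In its image, $j$ is the episode that uses $e$, and its first meeting with $J$ in $[u,h]$ is unchanged, so the exchange can be undone. Counting gives $\mathbb E[K\mathbf 1_{\Omega_e}\mid\mathcal G]\le1$. By Cauchy–Schwarz,

$$w_s(e)^2\le\mathbb E[K\mathbf 1_{\Omega_e}\mid\mathcal G]\;\mathbb E[\mathbf 1_{\Omega_e}/K\mid\mathcal G]\le\mathbb E[\mathbf 1_{\Omega_e}/K\mid\mathcal G].$$

Multiply by $\sigma^2(e)$ and sum over $e$. ∎

Whether $s$ is visited is determined by the edges of layers before $u$. Proposition 1 therefore follows from (2), orthogonality and Lemma 1.

### A.2 Proof of Theorem 1

Give the test episode index $0$, and consider all $N+1$ episodes together. Call $u$ a *junction* of episode $i$ if another episode visits $s_u^i$. Time zero is always a junction. Define:

- $U_u^i$, the number of consecutive non-junction times immediately following a junction $u$, with $U_u^i=0$ if $u$ is not a junction;
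- $K^i_{u,h}$, the number of episodes other than $i$ that meet $i$ during $[u,h]$;
- $M_t^i=\sum_{h<t}\xi_h^i$.

We omit the superscript for the test episode. Let $\tau(t)$ be its last junction at or before $t$. Let $L=\max_uU_u$, so that $\mathbb EL=\mathrm{run}(N)$. Since $V(s_0)+M_t$ is the conditional mean of the total reward, $|M_t-M_u|\le1$.

**Step 1: decomposing the error.** Write $\tau=\tau(t)$. Recursion (1) gives

$$V_t^\beta-V(s_t)=\widehat V(s_\tau)-V(s_\tau)-(M_t-M_\tau).$$

Expand the first difference by (2), and let $J$ be a uniformly chosen training episode through $s_\tau$.

The layers $\tau\le h<t$ contribute the conditional mean of $M_t^J-M_\tau^J$ given $\mathcal G$ and the test episode. We bound its square by Jensen's inequality.

The layers $h\ge t$ still contribute martingale differences, because $\tau$ is determined by the test episode and the edges of layers before $t$. We apply Lemma 1 to them. Its count equals $K^J_{\tau,h}$: the former includes $J$, and the latter includes the test episode instead.

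For a junction $u$ of episode $i$, put

$$\Gamma^i(u,t)=(M_t^i-M_u^i)^2+\sum_{h\ge u}\frac{\sigma^2(s_h^i)}{K^i_{u,h}}.$$

We have shown that

$$\mathbb E\big(V_t^\beta-V(s_t)\big)^2\le3\,\mathbb E(M_t-M_\tau)^2+3\,\mathbb E\,\Gamma^J(\tau,t).\tag{3}$$

**Step 2: moving the error onto the test episode.** Let $n_u$ count all episodes at $s_u$, including the test episode. Exchanging the indices $0$ and $j$ gives

$$\mathbb E\sum_{t=0}^H\Gamma^J(\tau(t),t)
=\mathbb E\sum_u\sum_{\substack{j\ne0\\ s^j_u=s_u}}\frac1{n_u-1}\sum_{t=u}^{u+U_u}\Gamma^j(u,t)
=\mathbb E\sum_u\sum_{\substack{j\ne0\\ s^j_u=s_u}}\frac1{n_u-1}\sum_{t=u}^{u+U_u^j}\Gamma^0(u,t).$$

For a junction $u$ and $0\le\lambda\le H$, let $f_u^\lambda$ be the fraction of the $n_u$ episodes at $s_u$ that have $U_u^j\ge\lambda$. Set $f_u^\lambda=0$ at other times, and put $f_u=\sum_{\lambda\ge0}f_u^\lambda$. Terms with zero weight are omitted below.

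At a junction, $1/(n_u-1)\le2/n_u$. Summing (3) over $t$ therefore yields

$$H\mathcal R\le3\,\mathbb EX_1+6\,\mathbb EX_2+6\,\mathbb EX_3,\tag{4}$$

where

$$X_1=\sum_t(M_t-M_{\tau(t)})^2,\qquad X_2=\sum_u\sum_{\lambda\ge1}f_u^\lambda(M_{u+\lambda}-M_u)^2,\qquad X_3=\sum_h\sigma^2(s_h)\sum_{u\le h}\frac{f_u}{K^0_{u,h}} .$$

Each $X_i$ is at most $(H+1)^3\le T^3$.

**Step 3: two concentration bounds.** Put $a_h=\xi_h^2+\sigma^2(s_h)+1/H$.

**Lemma 2.** *With probability at least $1-T^{-4}$, we have $\sum_ha_h\le C\ell$, and $(M_t-M_u)^2\le C\ell\sum_{h=u}^{t-1}a_h$ for all $0\le u<t\le H$.*

*Proof.* Each $a_h$ is at most $3$. Given any past, the expected remaining sum is at most $3$, because the conditional variance of the return is at most $1/4$. From any stopping time, the probability of accumulating a further $6$ is thus at most $1/2$. Allowing for overshoot, $\mathbb P(\sum_ha_h\ge9j)\le2^{-j}$ for every integer $j\ge1$. This proves the first claim.

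For the second, let $A=\sum_{h=u}^{t-1}a_h\in[1/H,3H]$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies, for each fixed $\theta$,

$$\mathbb E\exp\big(\theta(M_t-M_u)-\theta^2A/2\big)\le1.$$

Apply Markov's inequality, with a union bound over $u$, $t$ and $\theta=\pm2^j$ for $|j|\le C\ell$. With the required probability, $|\theta||M_t-M_u|\le\theta^2A/2+C\ell$ for all these choices. Take $|\theta|$ within a factor of two of $\sqrt{\ell/A}$. ∎

For $1\le\lambda\le H$, let $\rho_\lambda$ be the maximum of $\sum_{u\in I}f_u^\lambda$ over intervals $I$ of at most $\lambda$ times. Put $Z=\sum_{\lambda=1}^H\min(1,\rho_\lambda)$.

**Lemma 3.** *We have $\mathbb EZ\le2\,\mathrm{run}(N)$. With probability at least $1-T^{-4}$, $\rho_\lambda\le C\ell$ for all $\lambda$.*

*Proof.* Apply the construction of A.1 to all $N+1$ episodes and condition on their graph. The test episode is then a uniform walk on it.

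Fix $\lambda\ge1$ and let $Y_u=\mathbf 1\{U_u\ge\lambda\}$. States visited once have a single outgoing edge, so $Y_u$ is determined by the edge chosen at time $u$. Its conditional mean given the earlier choices is $f_u^\lambda$. Since $1-e^{-1}\ge1/2$, every fixed interval $I$ satisfies

$$\mathbb E\exp\sum_{u\in I}\big(f_u^\lambda/2-Y_u\big)\le1.$$

If $|I|\le\lambda$, at most one $Y_u$ in $I$ is nonzero. Hence $\mathbb P(\sum_{u\in I}f_u^\lambda>2+2x)\le e^{-x}$. A union bound proves the second claim.

For the first, let $u_*$ be the first time with $Y_u=1$, or $H$ if there is none. Then

$$\min(1,\rho_\lambda)\le\mathbf 1\{L\ge\lambda\}+\sum_{u\le u_*}f_u^\lambda .$$

Both terms on the right have expectation $\mathbb P(L\ge\lambda)$. Sum over $\lambda$. ∎

**Step 4: bounding the three terms.** Work on the events of Lemmas 2 and 3. There, $\sum_\lambda\rho_\lambda\le C\ell Z$.

For fixed $h$, at most $L$ times $t$ satisfy $\tau(t)\le h<t$. Therefore $X_1\le C\ell^2L$. Similarly,

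$$X_2\le C\ell\sum_ha_h\sum_{\lambda\ge1}\ \sum_{h-\lambda<u\le h}f_u^\lambda\le C\ell^3Z.$$

For $X_3$, first cover an arbitrary interval $I$ by intervals of length at most $\lambda$. This gives

$$\sum_{u\in I}f_u\le|I|+\sum_{\lambda=1}^H\Big(1+\frac{|I|}\lambda\Big)\rho_\lambda\le C\ell^2|I|+C\ell Z.\tag{5}$$

Next, put the training episodes and one marker in an independent uniformly random order. Keep the episodes that precede the marker, and write $\mathbb E'$ for the average over this order. The number kept is uniform on $\{0,\dots,N\}$. A given set of $K$ episodes is entirely discarded with probability $1/(K+1)$.

Let $L'$ be the longest new run of the test episode relative to the kept episodes. Then $\mathbb E\mathbb E'L'=H\Psi$.

For fixed $h$, let $I_h$ be the set of $u\le h$ such that no kept episode meets the test episode during $[u,h]$. This is an interval with $|I_h|\le2L'$. The factor two allows for time zero, which belongs to $I_h$ only when nothing is kept. Since $1/K\le2/(K+1)$ for $K\ge1$, (5) gives

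$$\sum_{u\le h}\frac{f_u}{K^0_{u,h}}\le2\,\mathbb E'\sum_{u\in I_h}f_u\le C\ell^2\,\mathbb E'L'+C\ell Z.$$

As $\sum_h\sigma^2(s_h)\le C\ell$, we obtain $X_3\le C\ell^3\mathbb E'L'+C\ell^2Z$.

Now take expectations in (4). The function $\mathrm{run}$ is nonincreasing, so $\mathrm{run}(N)\le H\Psi$. The exceptional events contribute at most $C/T\le CH\Psi$. Hence $H\mathcal R\le C\ell^3H\Psi$.

**The Monte Carlo bound.** At a state with $n$ training visits, the error is at most $1/(4\max(n,1))\le1/(2(n+1))$. The same marker argument gives

$$\mathbb E\frac1{n+1}=\frac1{N+1}\sum_{m=0}^N(1-\mu(s))^m.$$

Averaging over the test states gives $\Phi/2$. ∎

### A.3 Proof of Theorem 2

Write $s_{u:t}=\{s_u,\dots,s_t\}$, which we call a *stretch*. Let $\tau_B$ be the first entry time into $B$, infinite if there is none.

**Lemma 4.** *Average over independent fair signs $z(s)$. On the cover, every history-dependent critic has average risk at least*

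$$\frac p{4H}\,\mathbb E\sum_{t=\tau_B}^H\big(1-p\,\mu(s_{\tau_B:t})\big)^N.\tag{6}$$

*For $B=\mathcal S_1$, every memoryless critic has average risk at least*

$$\frac p{4H}\,\mathbb E\sum_{t=1}^H\big(1-p\,\mu(s_t)\big)^N.\tag{7}$$

*The expectations and $\mu$ refer to $P$.*

*Proof.* Condition on the untagged paths and on which episodes are active. Suppose the test episode is active, $t\ge\tau_B$, and no active training episode visits $s_{\tau_B:t}$.

Flip the test sign $b$ and all signs $z$ on this stretch. This preserves the joint law of the signs and everything the critic has observed. It exchanges the true values $0$ and $1$ at time $t$. The conditional squared error is therefore at least $1/4$, which gives (6).

For a memoryless critic, it suffices that no active training episode visits $s_t$. Flipping $b$ and $z(s_t)$ then gives (7). ∎

Let $R$ be the supremum of (6) over $B$ and $p$. We show that $\Psi\le C\ell^4R$. Taking $B=\mathcal S_1$ and $p=1/(2N)$ first gives $R\ge1/(16N)$.

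Fix $1\le m\le N$, and set $\kappa=\lceil5\ell\rceil$ and $p=m/(2N\kappa)$. Call a stretch $A$ *light* if $\mu(A)\le\kappa/m$. Sub-stretches of a light stretch are light, and a light stretch has $(1-p\mu(A))^N\ge1/2$.

Let $B_\lambda$ contain the non-root states from which the stretch of length $\lambda$ fits within the horizon and is light with probability at least $1/2$. By (6) and the Markov property,

$$R\ge\frac{p\lambda}{16H}\,\mu(B_\lambda).\tag{8}$$

Let $\Lambda$ be the length of an episode's longest light stretch within times $1,\dots,H$. Then $\mathbb P(\Lambda\ge1)=\mu(B_1)$.

A light stretch of length $\kappa\lambda$ splits into $\kappa$ light pieces of length $\lambda$. A piece starting outside $B_\lambda$ is light with conditional probability less than $1/2$. A union bound over starting times gives

$$\mathbb P(\Lambda\ge\kappa\lambda)\le\mu(B_\lambda)+H2^{-\kappa}.$$

Summing tail probabilities and using (8),

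$$\mathbb E\Lambda\le2\kappa\sum_{\lambda=1}^H\mu(B_\lambda)+H^22^{-\kappa}\le C\ell^3\frac{NH}mR+\frac1T .$$

From each starting time, consider the shortest stretch that is not light, if one exists. It is missed by $m$ independent episodes with probability at most $e^{-\kappa}$. If none of these stretches is missed, every new run is light. Consequently

$$\mathrm{run}(m)\le\mathbb E\Lambda+H^2e^{-\kappa}\le C\ell^3\frac{NH}mR+\frac2T .$$

Sum over $m$, add $\mathrm{run}(0)=H$, and divide by $T$. This gives $\Psi\le C\ell^4R+3/N\le C\ell^4R$. Choose $B,p$ attaining at least half the supremum. For each critic, some $z$ has risk at least the average.

For memoryless critics, let $R_0$ be the supremum of (7) over $p$. Again $R_0\ge1/(16N)$. Taking $p=m/N$ and using $1-px\ge(1-x)^p$ gives $R_0\ge m\,\mathrm{new}(m)/(4NH)$. Summing over $m$ yields $\Phi\le C\ell R_0$. ∎

### A.4 Proof of Theorem 3

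**Upper bounds.** The memoryless bound follows from Theorem 1 and $T\Phi\le SH$.

To bound $\Psi$, fix a path and an interval $I$ of $\lambda$ times, and let $s_I$ be the corresponding stretch. For an independent episode $s'$, the variable $\sum_{t\in I}\mathbf 1\{s'_t=s_t\}/\mu(s_t)$ has mean $\lambda$. It vanishes unless $s'$ visits $s_I$. Cauchy–Schwarz gives

$$\frac1{\mu(s_I)}\le\frac1{\lambda^2}\sum_{u,t\in I}\frac{P_{u,t}(s_u,s_t)}{\mu(s_u)\mu(s_t)},\tag{9}$$

where $P_{u,t}$ is the joint law of the states at times $u$ and $t$.

Average over the path. Each diagonal term has mean at most $S$. The mean of an off-diagonal term is the squared Frobenius norm of the matrix $P_{u,t}(x,y)/\sqrt{\mu(x)\mu(y)}$. This matrix has rank at most $k$, and its operator norm is at most one by Cauchy–Schwarz. Hence $\mathbb E[1/\mu(s_I)]\le S/\lambda+k$.

Cut the horizon into blocks of length $\lambda$ and a shorter remainder. Every run consists of whole blocks and at most $2(\lambda-1)$ other times. Therefore

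$$\mathrm{run}(m)\le2(\lambda-1)+\lambda\sum_{\text{blocks }I}\mathbb E\big(1-\mu(s_I)\big)^m.\tag{10}$$

Summing the geometric series in $m$ gives

$$\Psi\le\frac{2(\lambda-1)}H+\frac{S/\lambda+k}{N+1}.$$

With $\lambda=\lceil\sqrt{SH/N}\rceil$ and $\Psi\le1$, we get $\Psi\le3\psi$. Theorem 1 proves the upper bound in part 2.

For part 3, take $\lambda=\lceil6\ell S_*/m\rceil$ for each $m\ge1$. By (9), $1/\mu(s_I)\le S_*/\lambda+W$, where $W\ge0$ and $\mathbb EW\le k$. Considering which summand is larger,

$$(1-\mu(s_I))^m\le e^{-m\lambda/(2S_*)}+2W/m\le T^{-3}+2W/m.$$

Now (10) gives $\mathrm{run}(m)\le(12\ell S_*+2kH)/m+HT^{-3}$. Thus $\Psi\le C\ell^2(k+S_*/H)/N$, and Theorem 1 applies.

**Lower bounds.** A cover multiplies the number of states by at most four. It also multiplies the rank by at most four. Indeed, its rows fall into four groups (off, wait, $b=1$ and $b=-1$), and each group is a linear image of rows of the original matrix. We use three choices of dynamics, all of whose covers lie in $\mathcal M(S,k)$.

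1. Let states be independent and uniform on $n=\lfloor S/4\rfloor$ points per layer. With $p=\min\{1,n/(2N)\}$, (7) is at least $p/8$. This proves part 1.

2. Let each episode follow one of $n=\lfloor k/4\rfloor$ disjoint, equally likely paths. With $B=\mathcal S_1$ and $p=\min\{1,n/(2N)\}$, (6) is at least $p/8\ge c\min\{1,k/N\}$.

3. Give each layer one hub and $n=\lfloor S/4\rfloor-1$ other states, and let $B$ contain all non-hub states. Cut time into blocks of length $\lambda=\min\{H,\lceil\sqrt{nH/N}\rceil\}$. Independently in each full block, with probability $q=1/\lfloor H/\lambda\rfloor$, the episode visits independent uniform non-hub states. At all other times it is at the hub. These dynamics have rank at most two.

In the third construction, $\mu(B)\ge1/2$. Any particular non-hub stretch filling a block is met with probability at most $q\lambda/n\le2\lambda^2/(nH)$. With $p=\min\{1,nH/(4N\lambda^2)\}$, (6) is at least

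$$\frac{p\lambda}{16H}\ge c\min\Big\{1,\frac SN,\sqrt{\frac S{NH}}\Big\}.$$

The second and third constructions together give $c\psi$. ∎

### A.5 Proof of Theorem 4

Given that a training trajectory has reached $s$, its last reward has mean $V(s)$. Its expected length is $H$. Hence $\mathbb E\hat w=\mathbb E[\phi V]=w$.

In steady state, $V_t^\beta=\hat w^\top\bar\phi$, where $\bar\phi=\beta\sum_{j\ge0}(1-\beta)^j\phi(s_{t-j})$. By independence, the error equals

$$\mathbb E\big(w^\top\bar\phi-V(s_t)\big)^2+\mathbb E\big((\hat w-w)^\top\bar\phi\big)^2.$$

The Bellman equation gives $|V-QV|\le1/H$, and so $|V-Q^jV|\le j/H$. By stationarity,

$$\mathbb E\big(V(s_j)-V(s_0)\big)^2=2\,\mathbb E\big[(V-\tfrac12)(V-Q^jV)\big]\le j/H.$$

Jensen's inequality bounds the first error term by $(1-\beta)/(\beta H)$.

For the second, let $\Sigma_j=\mathbb E[\phi(s_0)\phi(s_j)^\top]$ for $j\in\mathbb Z$. Summing geometric series gives

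$$\mathbb EF_1F_1^\top=H\sum_j\gamma^{|j|}\Sigma_j,\qquad \mathbb E\bar\phi\bar\phi^\top=\frac\beta{2-\beta}\sum_j(1-\beta)^{|j|}\Sigma_j .$$

We have $\Sigma_0=I_d$. Every other $\Sigma_j$ has rank at most $k$ and operator norm at most one. Thus $|\operatorname{tr}(\Sigma_i\Sigma_j)|\le k$ unless $i=j=0$. The coefficients in the second formula sum to one, and $\sum_j\gamma^{|j|}\le2H$. Since $R_i^2\le1$, the second error term is at most

$$\frac1{NH^2}\operatorname{tr}\big(\mathbb EF_1F_1^\top\;\mathbb E\bar\phi\bar\phi^\top\big)\le\frac{\beta d}{NH}+\frac{2k}N .$$

Substituting the chosen $\beta$ proves the upper bound.

For the lower bound, take states $(x,y)\in\{1,\dots,d/2\}\times\{\pm1\}$ and independent fair signs $z(x)$. Each step redraws $x$ uniformly and preserves $y\,z(x)$. The reward, and hence the value, is $(1+y\,z(x))/2$. This chain has rank two, and the uniform law is stationary. Indicator features multiplied by $\sqrt d$ are whitened and represent $V$.

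The test coordinate $x$ appears in training with probability at most $2NH/d$. When it does not, $z(x)$ is independent of everything a memoryless critic sees, and the conditional error is at least $1/4$. ∎
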